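\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\LL}{{\mathbf L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\col}{col}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[The Smallest Exceptional Set in Matrix Recovery]
{The smallest exceptional set in almost everywhere matrix recovery}
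\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M$ be the variety of complex $p\times q$ matrices of rank at most
$r$, where $r<p\le q$. With $\dim(\M)+k$ generic linear measurements,
recovery on $\M$ fails on a set of codimension $k$, until the
measurements become injective. We ask whether a better choice of
measurements can make this set smaller. For stable recovery we give the
complete answer: the largest possible codimension is $k$, except when
$k=0$, or when $k=1$ and the matrices are square, and in these two cases
it is $k+1$. For unique recovery the answer is different. The largest
codimension is always $k$ or $k+1$. It is $k$ if $k\ge p-r$, and it is
$k+1$ if $2k+\min(k,r)\le p-r+1$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Two Thresholds for Matrix Recovery}

Fix integers $1\le r<p\le q$ and set
\[
 \M:=\M_{p\times q,r}(\C)=\bigl\{P\in\C^{p\times q}:\rank(P)\le r\bigr\}.
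\]
A sequence $\A=(A_j)_{j=1}^N$ in $\C^{p\times q}$ defines the measurement
map
\[
 \LL_\A(P)=\bigl(\Tr(A_1^TP),\dots,\Tr(A_N^TP)\bigr)^T,
\]
and the task is to find $P\in\M$ from $\LL_\A(P)$. Two numbers govern this
problem:
\[
 K:=\dim(\M)=(p+q)r-r^2,\qquad K_\Delta:=\dim(\Delta\M),
\]
where $\Delta\M=\M-\M$ consists of the matrices of rank at most $2r$.
Rong, Wang and Xu \cite{RWX} proved that no $\A$ recovers almost every
$P\in\M$ if $N<K$, while a generic $\A$ does so if $N>K$. Recovery of
every $P\in\M$ is possible exactly when $N\ge K_\Delta$
\cite{ENP,Xu,RWX}.

\subsection{The Exceptional Set}

Between the two thresholds, every choice of measurements fails on some
matrices. These matrices are the subject of this paper.

\begin{defi}
The {\em exceptional set} $E_\A$ consists of those $P\in\M$ for which some
$Q\in\M$ with $Q\ne P$ has $\LL_\A(Q)=\LL_\A(P)$. We say $P\in\M$ is
{\em stably recovered} if, for all sequences $Q_\nu\in\M$,
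\[
 \LL_\A(Q_\nu)\to\LL_\A(P)\quad\Longrightarrow\quad Q_\nu\to P .
\]
The {\em unstable set} $S_\A$ consists of those $P\in\M$ that are not
stably recovered.
\end{defi}

Clearly $E_\A\subseteq S_\A$. A matrix lies in $S_\A$ when arbitrarily
small noise in the data can cause an error of fixed size. The almost
everywhere recovery property of \cite{RWX} says only that
$\dim(E_\A)<K$. The actual codimension also matters, since it determines
how rarely a matrix comes close to failure: the
$\varepsilon$-neighborhood of a subvariety of codimension $c$ has, locally,
volume of order $\varepsilon^{2c}$.

For a generic $\A$ with $N=K+k$ and $K\le N<K_\Delta$, both sets have
dimension $K-k$ (Proposition \ref{prop:generic}). We study the following
question: {\em for a given $N$, how small can $E_\A$ and $S_\A$ be, and
when do designed measurements do better than generic ones?} At $N=K$ they
do better, because the first $r$ rows and columns determine almost every
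matrix of rank $r$. At $N=K_\Delta$ generic measurements are already
perfect. We are interested in what happens in between.

\subsection{Related Work}

The generic bound $2K-N$ is a dimension count. It appears in the proof of
\cite[Theorem 3.3]{RWX}, and in a smooth setting it goes back to the
self-intersection theorem of Sauer, Yorke and Casdagli \cite{SYC}.
Breiding, Gesmundo, Micha{\l}ek and Vannieuwenhoven \cite{BGMV} treat both
thresholds for general varieties. Gesmundo, Grosdos and Uschmajew
\cite{GGU} show that $K+1$ generic measurements from any irreducible
spanning family identify a given point. They also explain that special
systems of $K$ measurements succeed by moving the unwanted solutions to
infinity. Tsakiris \cite{Tsa} and Nicklasson and Tsakiris \cite{NT}
construct many patterns of $K$ entries that determine a generic matrix,
and Aluffi \cite{Alu} computes degrees of coordinate projections of $\M$.
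See \cite{Xu25} for a survey. These works decide whether $E_\A$ is empty,
or whether it is a null set. To our knowledge, the smallest dimension of
$E_\A$ or $S_\A$ over all $\A$ has not been studied.

Several of our tools are borrowed. Topological obstructions to embeddings
were used to rule out everywhere injective measurements in \cite{HMW,WX},
and polarization is standard in phase retrieval \cite{WX}. Measurements
along antidiagonals come from Roth \cite{Roth} and Forbes and Shpilka
\cite{FS}. Completion along a graph, or by one minor at a time, and the
device of adding a fully observed row and column are familiar in matrix
completion \cite{SC,NT}.

\subsection{Our Contribution}

Our first theorem settles the question for stable recovery, for all
$p,q,r$ and $N$ in the range between the thresholds.

\begin{theo}\label{theo:stable}
Assume that $K\le N<K_\Delta$ and write $N=K+k$. Then
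\[
 \min_{\A\in(\C^{p\times q})^N}\dim(S_\A)=
 \begin{cases}
  K-k-1 & \text{if $k=0$, or if $k=1$ and $p=q$},\\
  K-k   & \text{otherwise}.
 \end{cases}
\]
In the first case the minimum is attained by sampling $N$ suitable
entries. In the second case it is attained by a generic $\A$.
\end{theo}

Thus generic measurements are optimal as soon as $N\ge K+2$, and by
Proposition \ref{prop:generic} so are generic measurements of rank one.
For square matrices there is one surprise above $N=K$: in terms of
$\dim(S_\A)$, a well chosen set of $K+1$ entries is as good as any $K+2$
linear measurements. For example, if $p=q=10$ and $r=1$, the minimal
dimensions for $N=19,20,21,22,\dots,35$ are $18,17,17,16,\dots,3$.

If only uniqueness is required, design helps much more often. It never
gains more than one dimension.

\begin{theo}\label{theo:unique}
Assume that $K\le N<K_\Delta$, write $N=K+k$, and let $e(N)$ be the
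minimum of $\dim(E_\A)$ over all $\A\in(\C^{p\times q})^N$.
\begin{itemize}
\item[\rm (A)] We always have $K-k-1\le e(N)\le K-k$.
\item[\rm (B)] If $k\ge p-r$ then $e(N)=K-k$.
\item[\rm (C)] If $2k+\min(k,r)\le p-r+1$ then $e(N)=K-k-1$.
\end{itemize}
\end{theo}

The two theorems together show that the gain in (C) has a price. Outside
the two special cases of Theorem \ref{theo:stable}, every $\A$ that beats
the generic bound has a set of dimension at least $K-k$ of matrices that
are recovered uniquely but not stably.

Parts (B) and (C) leave out fewer than $2(p-r)/3$ values of $k$. For these
values we do not know which of the two numbers in (A) is $e(N)$.

\medskip
{\bf Problem.} {\em Determine $e(K+k)$ when $k<p-r$ and
$2k+\min(k,r)>p-r+1$.}
\medskip

Section 2 collects the algebraic geometry we need and treats generic
measurements. Section 3 proves the lower bounds, which hold for every
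$\A$. Section 4 constructs the measurements that beat the generic bound
and completes the proofs of the two theorems.

\section{Background from algebraic geometry}

We use the following standard facts. The Zariski and Euclidean closures
of a constructible set coincide. The local dimension of the fibers of a
morphism is upper semicontinuous on the source. For a map of vector
bundles of ranks $a\le b$ on an irreducible variety, the locus where it is
not injective is empty or has codimension at most $b-a+1$
\cite[Chapter 14]{Ful}. On a homogeneous variety, a general translate of a
subvariety meets a closed set of codimension at least $c$ in a set of
codimension at least $c$ \cite{Kle}. Finally, if $i:X\to O$ is a closed
embedding of smooth varieties of codimension $k$ with normal bundle
$\mathsf N$, then $i^*i_*[X]=c_k(\mathsf N)$ in the Chow group $A^k(X)$
\cite[Corollary 6.3]{Ful}.

The sets $E_\A$ and $S_\A$ are invariant under nonzero scalars. They are
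also constructible. For $E_\A$ this follows from Chevalley's theorem. For
$S_\A$, let $\Gamma_\A$ be the closure of the graph of $\LL_\A|_\M$ in
$\PP^{pq}\times\C^N$, where $\PP^{pq}$ compactifies $\C^{p\times q}$. Then
$P\in S_\A$ if and only if $(Q,\LL_\A(P))\in\Gamma_\A$ for some $Q\ne P$,
and Chevalley's theorem applies again. Codimensions of subsets of $\M$ are
taken in $\M$, and the empty set has infinite codimension.

From now on we write
\[
 m:=p-r,\qquad n:=q-r,\qquad \rho:=\min(r,m),\qquad k:=N-K,
\]
so that $1\le m\le n$ and
\begin{equation}\label{eq:dims}
 K=pq-mn,\qquad K_\Delta-K=\rho(m+n-\rho).
\end{equation}
Let $\NN$ be the kernel of $\LL_\A$. Making $\NN$ smaller can only shrink
$E_\A$ and $S_\A$. In proving lower bounds we may therefore assume that
the $A_j$ are linearly independent, so that $\dim(\NN)=mn-k$.

Let $\M^\circ$ be the set of matrices of rank exactly $r$. Its complement
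in $\M$ has codimension $m+n+1$. Taking column and row spaces makes
$\M^\circ$ a fiber bundle over $G:=\Gr(r,p)\times\Gr(r,q)$. At a matrix
lying over $(U,W)\in G$, the tangent space of $\M$ is
$T_{U,W}:=U\otimes\C^q+\C^p\otimes W$. Set
\[
 \Sigma(\NN):=\bigl\{(U,W)\in G:\ \NN\cap T_{U,W}\ne0\bigr\}.
\]
An injective polynomial map can fail to be an immersion. The next lemma
shows that this does not happen for linear maps on $\M$.

\begin{lem}\label{lem:polar}
Every $P\in\M^\circ$ lying over $\Sigma(\NN)$ belongs to
$\overline{E_\A}$. In particular
$\codim(E_\A)\le\codim_G(\Sigma(\NN))$.
\end{lem}

\begin{proof}
Write $P=XY^T$ with $X\in\C^{p\times r}$ and $Y\in\C^{q\times r}$. By
assumption $\NN$ contains a nonzero matrix $B=X_1Y^T+XY_1^T$. The matrices
$P_\varepsilon=(X+\varepsilon X_1)(Y+\varepsilon Y_1)^T$ lie in $\M$, and
$P_\varepsilon-P_{-\varepsilon}=2\varepsilon B$. Hence
$P_\varepsilon\in E_\A$ for all $\varepsilon\neq0$.
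\end{proof}

\begin{lem}\label{lem:isolated}
Suppose that $P,Q\in\M$ are distinct and that $Q$ is an isolated point of
$\M\cap(P+\NN)$. Then $\dim(E_\A)\ge K-k$.
\end{lem}

\begin{proof}
The set
\[
 Y_\A:=\bigl\{(P_1,P_2)\in\M\times\M:\ P_1\ne P_2,\
 \LL_\A(P_1)=\LL_\A(P_2)\bigr\}
\]
is cut out by $N$ equations in an irreducible variety of dimension $2K$.
So a component through $(P,Q)$ has dimension at least $2K-N=K-k$. The
first projection maps this component into $E_\A$. One of its fibers has an
isolated point, so it preserves the dimension.
\end{proof}

\begin{prop}\label{prop:generic}
Assume that $K\le N<K_\Delta$. Let $V_1,\dots,V_N\subseteq\C^{p\times q}$
be irreducible varieties, each of which spans $\C^{p\times q}$. Then a
generic $\A\in V:=V_1\times\dots\times V_N$ has $S_\A=E_\A$ and
$\dim(E_\A)=K-k$.
\end{prop}

\begin{proof}
We count dimensions as in \cite{RWX}. For a fixed $B\ne0$, the condition
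$\LL_\A(B)=0$ has codimension at least $N$ in $V$. Letting $[B]$ range
over $\PP(\M)$, which has dimension $K-1<N$, we see that $\NN\cap\M=0$ for
a generic $\A$. Letting $B=P_1-P_2$ range over distinct pairs in $\M$, we
see that $\dim(Y_\A)\le2K-N$ for a generic $\A$.

The first property gives $\|\LL_\A(Q)\|\ge c\|Q\|$ on $\M$ for some $c>0$.
Therefore $S_\A=E_\A$, and the fibers of $\LL_\A|_\M$ are bounded affine
varieties, hence finite. The second property gives $\dim(E_\A)\le K-k$.
Since $N<K_\Delta$ we have $\NN\cap\Delta\M\ne0$, so Lemma
\ref{lem:isolated} gives the reverse inequality.
\end{proof}

\section{The Exceptional Set: General Lower Bounds}

\subsection{Unique recovery}

\begin{theo}\label{theo:lower}
Assume that $K\le N<K_\Delta$. For every $\A\in(\C^{p\times q})^N$ we have
\begin{itemize}
\item[\rm (A)] $\dim(E_\A)\ge K-k-1$;
\item[\rm (B)] $\dim(E_\A)\ge K-k$ if $k\ge m$.
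\end{itemize}
\end{theo}

\begin{proof}
First we prove (A). Since $N<K_\Delta$, the space $\NN$ contains a nonzero
matrix $B_1+B_2$ with $B_1,B_2\in\M$. This matrix lies in $T_{U,W}$ if $U$
contains the column space of $B_1$ and $W$ contains the row space of
$B_2$. So $\Sigma(\NN)$ is not empty. It is the locus where the bundle map
$\NN\to(\C^p/U)\otimes(\C^q/W)$ fails to be injective. The ranks are
$mn-k$ and $mn$, so its codimension is at most $k+1$. Now apply Lemma
\ref{lem:polar}.

For (B), suppose that $\codim(E_\A)\ge k+1$. Then $\Sigma(\NN)$ has
codimension at least $k+1$ by Lemma \ref{lem:polar}. We shall pass to a
problem of smaller rank in which all fibers are finite, and then lift an
isolated solution back. This will contradict Lemma \ref{lem:isolated}.

\smallskip
{\em Step 1: Reduction of the rank.} Let $s$ be the smallest positive
integer with $k<s(m+n-s)$. By \eqref{eq:dims} we have $s\le\min(r,m)$. Put
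$t=r-s$. Let $G'\subseteq G$ consist of the pairs $(U,W)$ in which each
subspace contains the first $t$ coordinate vectors. After a general change
of bases in $\C^p$ and $\C^q$, the set $\Sigma':=\Sigma(\NN)\cap G'$ has
codimension at least $k+1$ in $G'$.

Let $\pi(X)$ be the $(m+s)\times(n+s)$ matrix obtained by deleting the
first $t$ rows and columns of $X$, and let $\M'$ be the variety of such
matrices of rank at most $s$. We identify $G'$ with
$\Gr(s,m+s)\times\Gr(s,n+s)$. If $(U,W)\in G'$ corresponds to $(U',W')$,
then $T_{U,W}=\pi^{-1}(T_{U',W'})$. As $\Sigma'\ne G'$, the map $\pi$ is
injective on $\NN$. Hence $\NN':=\pi(\NN)$ has dimension $mn-k$, and
$\Sigma'=\Sigma(\NN')$.

\smallskip
{\em Step 2: We have $\NN'\cap\M'=0$.} Suppose that $B\in\NN'$ has rank
$b$ with $1\le b\le s$, and let $\col(B)$ be its column space. The pairs
with $U'\supseteq\col(B)$ lie in $\Sigma'$ and form a set of codimension
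$bm$. So $bm\ge k+1>m$, and $b\ge2$. The minimality of $s$ now gives
\begin{equation}\label{eq:chain}
 bm\ \ge\ k+1\ \ge\ (b-1)m+(b-1)(n-b+1)+1\ \ge\ (b-1)m+n,
\end{equation}
where the last step uses $1\le b-1\le n-1$. Since $m\le n$, equality holds
throughout.

For each hyperplane $H$ in $\col(B)$, write $B=B_1+uv^T$ with
$\col(B_1)\subseteq H$. The pairs with $U'\supseteq H$ and $W'\ni v$ lie
in $\Sigma'$. They form an irreducible closed set of codimension
$(b-1)m+n$, which is $k+1$ by \eqref{eq:chain}. This set determines $H$,
and there are infinitely many $H$ because $b\ge2$. So $\Sigma'$ has
codimension at most $k$, which is impossible.

\smallskip
{\em Step 3: Lifting.} The variety $\Delta\M'$ has codimension
$(m-s)(n-s)$, and this is less than $mn-k$ by the choice of $s$. Hence
there is a nonzero $B_0\in\NN$ with $\pi(B_0)=C_+-C_-$ and $C_\pm\in\M'$.
Let $\hat C_\pm\in\C^{p\times q}$ be $C_\pm$ with $t$ zero rows and
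columns put in front. Let $X_0\in\C^{p\times t}$ and $Y_0\in\C^{q\times t}$
consist of the first $t$ coordinate vectors. For suitable $X_1,Y_1$ we
have
\[
 B_0=2(X_1Y_0^T+X_0Y_1^T)+\hat C_+-\hat C_-.
\]
For $\varepsilon\ne0$ set
\[
 P_\pm(\varepsilon):=\varepsilon^{-1}(X_0\pm\varepsilon X_1)
 (Y_0\pm\varepsilon Y_1)^T+\hat C_\pm .
\]
These matrices have rank at most $t+s=r$, and
$P_+(\varepsilon)-P_-(\varepsilon)=B_0$. Moreover
$P_-(\varepsilon)=\varepsilon^{-1}X_0Y_0^T+R(\varepsilon)$, where $R$ is a
polynomial with $\pi(R(0))=C_-$.

For $(\varepsilon,B)\in\C\times\NN$, split $Z=R(\varepsilon)+B$ into
blocks so that $Z_{11}$ is $t\times t$ and $Z_{22}=\pi(Z)$. Let
$\mathcal F$ be the set of $(\varepsilon,B)$ such that
\[
 \det(I+\varepsilon Z_{11})\ne0,\qquad
 Z_{22}-\varepsilon Z_{21}(I+\varepsilon Z_{11})^{-1}Z_{12}\in\M'.
\]
By the Schur complement formula, the fiber of $\mathcal F$ over
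$\varepsilon\neq0$ is an open subset of
$\{B\in\NN:P_-(\varepsilon)+B\in\M\}$. It contains $B_0$ when
$\varepsilon$ is small. The fiber over $0$ is
$\{B\in\NN:C_-+\pi(B)\in\M'\}$, and it also contains $B_0$. By Step 2 and
the injectivity of $\pi$ on $\NN$, this fiber is bounded, hence finite.

By upper semicontinuity, $B_0$ is isolated in the fiber over every small
$\varepsilon\ne0$. In other words, $P_+(\varepsilon)$ is isolated in
$\M\cap(P_-(\varepsilon)+\NN)$. Lemma \ref{lem:isolated} gives
$\codim(E_\A)\le k$, a contradiction.
\end{proof}

\subsection{Stable recovery}

For $k<m$ the kernel may meet $\M$, and unwanted solutions may escape to
infinity. Stability rules this out on an open set. There $\LL_\A$ is an
embedding, and we can use the Chern classes of its normal bundle.

\begin{theo}\label{theo:chern}
Assume that $1\le k\le m$. If some $\A\in(\C^{p\times q})^N$ has
$\codim(S_\A)\ge k+1$, then $k=1$ and $p=q$.
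\end{theo}

\begin{proof}
Let $\Omega:=\M^\circ\setminus\overline{S_\A}$ and let $Z$ be the closure
of $\LL_\A(\M)$. On $\Omega$ the map $\LL_\A$ is injective, and it is an
immersion by Lemma \ref{lem:polar}. It does not vanish on $\Omega$,
because $0\in\M$.

Take $P\in\Omega$ and a compact neighborhood $\mathcal B\subset\Omega$ of
$P$. Since $P$ is stably recovered, there is an open ball $D$ about
$\LL_\A(P)$ with $\M\cap\LL_\A^{-1}(D)\subseteq\mathcal B$. It follows
that $Z\cap D=\LL_\A(\mathcal B)\cap D$. So $Z$ is smooth at $\LL_\A(P)$,
and $\LL_\A$ maps a neighborhood of $P$ biholomorphically onto a
neighborhood of $\LL_\A(P)$ in $Z$. Thus the constructible set
$\LL_\A(\Omega)$ is open in $Z$, and $\LL_\A$ is an isomorphism from
$\Omega$ onto it.

After projectivization we obtain a closed embedding of $\PP(\Omega)$ into
an open subset of $\PP^{N-1}$, of codimension $k$. Let $\mathsf N$ be its
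normal bundle, $H$ the hyperplane class and $d$ the degree of $\PP(Z)$.
The self-intersection formula gives
\begin{equation}\label{eq:self}
 c_k(\mathsf N)=dH^k\quad\text{in }A^k(\PP(\Omega)).
\end{equation}

Let $\UU$ be the tautological bundle on $\Gr(r,p)$ and let $X$ be the
bundle of lines $\PP(\UU\otimes\C^q)$. Then $\PP(\M^\circ)$ is an open
subset of $X$ whose complement has codimension $n+1>k$. By our hypothesis,
the complement of $\PP(\Omega)$ in $X$ also has codimension greater than
$k$. So $A^k(\PP(\Omega))=A^k(X)$.

The Chow ring of $X$ is generated by $H$ and $c_i=c_i(\UU^*)$,
$1\le i\le r$. The relations have degrees $m+1,\dots,p$, coming from the
Grassmannian, and $rq$, coming from the projective bundle
\cite[Chapters 3 and 14]{Ful}. All of these exceed $k$. Hence
\eqref{eq:self} is an identity in the polynomial ring
$\Z[c_1,\dots,c_r,H]$, where the Euler sequences give
\[
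 c(\mathsf N)=\frac{(1+H)^N}{c(T_X)}
 =\frac{(1+H)^N\,c(\UU^*\otimes\UU)}
 {c(\UU^*)^p\;c(\UU\otimes\OO(1))^q}.
\]
We may now specialize this identity. Send every Chern root of $\UU^*$ to a
variable $x$, and send $H$ to $x+y$. Writing $[\,\cdot\,]_k$ for the part
of degree $k$, we obtain
\begin{equation}\label{eq:xy}
 \left[\frac{(1+x+y)^N}{(1+x)^{rp}(1+y)^{rq}}\right]_k=d\,(x+y)^k .
\end{equation}
Note that $N-rp=rn+k$ and $N-rq=rm+k$. Setting $y=0$ and then $x=0$ in
\eqref{eq:xy} yields
\[
 \binom{rn+k}{k}=d=\binom{rm+k}{k}.
\]
Since $k\ge1$, this forces $m=n$, that is, $p=q$.

Now use the algebraically independent elements $H=x+y$ and $z=xy$. The
series in \eqref{eq:xy} becomes $(1+H)^N(1+H+z)^{-rp}$. If $k\ge2$, its
coefficient of $zH^{k-2}$ is
\[
 -rp\binom{rm+k-1}{k-2}\ne0 .
\]
The right side of \eqref{eq:xy} does not involve $z$. Hence $k=1$.
\end{proof}

\section{Cases Where Designed Measurements Do Better}

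\subsection{Stable recovery from entries}

\begin{prop}\label{prop:entries}
\begin{itemize}
\item[\rm (A)] Let $\A$ sample the $K$ entries in the first $r$ rows and
columns. Then $\codim(S_\A)\ge1$.
\item[\rm (B)] Assume that $p=q$. Let $\A$ sample the first $r-1$ rows and
columns, together with the entries
\begin{equation}\label{eq:cycle}
 (r,r),\ (r,r+1),\ (r+1,r+1),\ \dots,\ (p-1,p),\ (p,p),\ (p,r).
\end{equation}
Then $N=K+1$ and $\codim(S_\A)\ge2$.
\end{itemize}
\end{prop}

\begin{proof}
(A) is the cross approximation formula; see \cite[Section 3.1]{GGU}. If
the leading $r\times r$ block $Q_{11}$ of $Q\in\M$ is invertible, then
$Q_{22}=Q_{21}Q_{11}^{-1}Q_{12}$ is a continuous function of the data.

For (B), we have $N=p^2-(m+1)^2+2(m+1)=K+1$. Let $R=\{1,\dots,r-1\}$. For
$a,b\ge r$, let $\delta_{ab}(Q)$ be the minor of $Q$ with rows
$R\cup\{a\}$ and columns $R\cup\{b\}$. If $P=XY^T\in\M^\circ$ with
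$X,Y\in\C^{p\times r}$, then $\delta_{ab}(P)=\alpha_a\beta_b$, where
$\alpha_a$ and $\beta_b$ are the corresponding maximal minors of $X$ and
$Y$. These $2(m+1)$ Pl\"ucker coordinates define distinct irreducible
divisors in $G$. So it suffices to show that $P$ is stably recovered when
at most one of them vanishes.

Regard the rows and columns with index at least $r$ as vertices, and the
entries \eqref{eq:cycle} as edges. They form a single cycle through all
the vertices. List the vertices in cyclic order so that the one with
vanishing Pl\"ucker coordinate, if any, comes last. Let $Q_\nu\in\M$
satisfy $\LL_\A(Q_\nu)\to\LL_\A(P)$. We claim that
$(Q_\nu)_{ab}\to P_{ab}$ whenever row $a$ and column $b$ are among the
first $j$ vertices. For $j=2$ this is a sampled entry.

For the inductive step, suppose by symmetry that the next vertex is a row
$a'$. It is preceded by a column $b$, and the entry $(a',b)$ is sampled.
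Choose an earlier row $a$, and let $b'\ne b$ be any earlier column. The
minor of $Q_\nu$ with rows $R\cup\{a,a'\}$ and columns $R\cup\{b,b'\}$ is
zero. This expresses $\delta_{ab}(Q_\nu)(Q_\nu)_{a'b'}$ as a polynomial in
entries that are already known to converge. The same identity holds for
$P$, and $\delta_{ab}(Q_\nu)\to\alpha_a\beta_b\ne0$. Hence
$(Q_\nu)_{a'b'}\to P_{a'b'}$. This proves the claim, and so $Q_\nu\to P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:stable}]
If $k=0$, or if $k=1$ and $p=q$, the upper bound is Proposition
\ref{prop:entries} and the lower bound is Theorem \ref{theo:lower} (A). In
all other cases the upper bound is Proposition \ref{prop:generic}. The
lower bound is Theorem \ref{theo:lower} (B) if $k\ge m$, and Theorem
\ref{theo:chern} if $k<m$.
\end{proof}

\subsection{Unique recovery from antidiagonal measurements}

The next construction uses two groups of measurements. The first group
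leaves an ambiguity on which the second group acts linearly. Consequently
a matrix can fail only if a certain linear system drops rank, and this
costs one more codimension.

\begin{prop}\label{prop:stair}
Assume that $k\ge0$ and $2(r+k)\le p+1$. Then there exists $\A$,
consisting of $K+k$ real matrices, with $\codim(E_\A)\ge k+1$.
\end{prop}

\begin{proof}
In this proof rows and columns are numbered from $0$. Set $h=r+k$ and
\[
 \Lambda:=\{(a,b):a+b\le p-1\},\qquad
 \Gamma:=\{(a,b):a<h\text{ or }b<h\}.
\]
The first group consists of the measurements
\begin{equation}\label{eq:anti}
 P\longmapsto\sum_{a+b=\sigma}a^\ell P_{ab},\qquad
 0\le\sigma\le p-1,\quad 0\le\ell<\min(\sigma+1,2r),
\end{equation}
where $0^0=1$. Since $p\ge2r-1$, their number is $2rp-r(2r-1)=K-f$, where
\[
 f:=r(q-p)+r(r-1).
\]
The second group consists of $f+k$ generic matrices supported on $\Gamma$.

If $P,Q\in\M$ have the same measurements \eqref{eq:anti}, then they agree
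on $\Lambda$. This is the argument of \cite{Roth,FS}. Otherwise, take the
first antidiagonal $\sigma\le p-1$ on which $P-Q$ is not zero. Its nonzero
entries form the diagonal of a triangular submatrix of $P-Q$, so there are
at most $\min(\sigma+1,2r)$ of them. But then \eqref{eq:anti} is a
Vandermonde system that forces them to vanish.

For $P\in\M^\circ$, let $I=\{i_1<\dots<i_r\}$ and $J=\{j_1<\dots<j_r\}$ be
the lexicographically first sets of $r$ independent rows and of $r$
independent columns. The submatrix $P_{IJ}$ is invertible. The matrices
with given $I$ and $J$ form a stratum $\M_{I,J}$ lying over a product of
Schubert cells, of codimension
\[
 c=\sum_{l=1}^r(i_l+j_l)-r(r-1).
\]
The strata with $c>k$ may be ignored. So may $\M\setminus\M^\circ$, whose
codimension $m+n+1$ exceeds $k$. Assume that $c\le k$. Then
\[
 i_r,\,j_r\le h-1,\qquad i_r+j_r\le2r-2+k\le p-1 .
\]
In particular $I\times J\subseteq\Lambda$, and the rows $I$ and the
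columns $J$ lie in $\Gamma$.

Let $P\in\M_{I,J}$, and let $Q\in\M$ agree with $P$ on $\Lambda$. Then
$Q_{IJ}=P_{IJ}$, so $Q=Q_{\bullet J}P_{IJ}^{-1}Q_{I\bullet}$. Here
$Q_{\bullet J}$ and $Q_{I\bullet}$ denote the columns $J$ and the rows $I$
of $Q$. Write $Q_{\bullet J}=P_{\bullet J}+\xi$ and
$Q_{I\bullet}=P_{I\bullet}+\eta$. Then
\begin{equation}\label{eq:expand}
 Q-P=\xi P_{IJ}^{-1}P_{I\bullet}+P_{\bullet J}P_{IJ}^{-1}\eta
 +\xi P_{IJ}^{-1}\eta .
\end{equation}
Both $\xi$ and $\eta$ vanish at the positions in $\Lambda$. Column $j_l$
has $j_l$ positions outside $\Lambda$, and row $i_l$ has $q-p+i_l$. So
$(\xi,\eta)$ lies in a fixed vector space of dimension $f+c$.

The nonzero rows of $\xi$ and the nonzero columns of $\eta$ have indices
at least $p-h+1\ge h$. Therefore the last term in \eqref{eq:expand}
vanishes on $\Gamma$. It follows that $(Q-P)|_\Gamma$ belongs to a linear
subspace $F_P\subseteq\C^\Gamma$ of dimension at most $f+c$, namely the
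image of the linear part of \eqref{eq:expand}. If $Q\ne P$ then
$(Q-P)|_\Gamma\ne0$, since $(\xi,\eta)\neq0$.

Thus $P\in E_\A$ is possible only if the second group is not injective on
$F_P$. For fixed $P$, this condition on $f+k$ linear forms has codimension
at least $(f+k)-(f+c)+1=k-c+1$. It is a constructible condition on the
pair formed by $P$ and the second group. Hence, for a generic second
group, the matrices $P$ that satisfy it have codimension at least $k-c+1$
in $\M_{I,J}$, and so at least $k+1$ in $\M$. There are finitely many
strata, and a generic choice can be taken to be real.
\end{proof}

Proposition \ref{prop:stair} needs $r$ to be at most about $p/2$. The
following lemma raises the rank while keeping $m$, $n$ and $k$ fixed.
Given $\A$, let $\A^+$ be the system on $\M^+:=\M_{(p+1)\times(q+1),r+1}(\C)$
that samples the first row and column and applies $\A$ to the remaining
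block. Both $N$ and $K$ increase by $p+q+1$.

\begin{lem}\label{lem:border}
We have $\codim_{\M^+}(E_{\A^+})\ge\min\{\codim_\M(E_\A),\,r+1\}$.
\end{lem}

\begin{proof}
Write the elements of $\M^+$ as
$P=\left(\begin{smallmatrix}a&v^T\\u&D\end{smallmatrix}\right)$ with
$a\in\C$. The map $P\mapsto(a,u,v,D-a^{-1}uv^T)$ identifies the open set
$\{a\ne0\}$ with $\C^*\times\C^p\times\C^q\times\M$. It takes
$E':=E_{\A^+}\cap\{a\ne0\}$ to $\C^*\times\C^p\times\C^q\times E_\A$. So
$E'$ has the same codimension as $E_\A$. The matrices in $\M^+$ whose
first row or first column vanishes have codimension $r+1$. It remains to
show that every point of $E_{\A^+}$ with $a=0$, $u\ne0$ and $v\ne0$ lies
in $\overline{E'}$.

Let $P_+$ be such a point, and let $P_-\ne P_+$ in $\M^+$ have the same
measurements. They share $a$, $u$ and $v$. The rank of $P_\pm$ is $2$ plus
the rank of the image of its block $D_\pm$ in
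$(\C^p/\C u)\otimes(\C^q/\C v)$. Hence
\[
 D_\pm=C_\pm+x_\pm v^T+uy_\pm^T,\qquad \rank(C_\pm)\le r-1,
\]
for some vectors $x_\pm$ and $y_\pm$. We may add multiples of the first
row to the other rows, and likewise for columns. These operations preserve
$\M^+$ and the entry $a$, and they fix the kernel of $\LL_{\A^+}$
pointwise, so they preserve $E'$. Using them we arrange that $x_\pm=\pm x$
and $y_\pm=\pm y$.

For $\varepsilon\ne0$ set
\[
 P_\pm(\varepsilon):=
 \begin{pmatrix}\varepsilon&v^T\\u&D_\pm-\varepsilon xy^T\end{pmatrix}.
\]
The Schur complement of the corner entry is
$C_\pm-\varepsilon^{-1}(u\mp\varepsilon x)(v\mp\varepsilon y)^T$, which
has rank at most $r$. So $P_\pm(\varepsilon)\in\M^+$, and their difference
is $P_+-P_-$. Hence $P_+(\varepsilon)\in E'$, and
$P_+(\varepsilon)\to P_+$ as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:unique}]
Parts (A) and (B) follow from Proposition \ref{prop:generic} and Theorem
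\ref{theo:lower}. For (C) we need an $\A$ with $\codim(E_\A)\ge k+1$. If
$k=0$ it is given by Proposition \ref{prop:entries} (A). If $k\ge r$ the
hypothesis reads $2(r+k)\le p+1$, and Proposition \ref{prop:stair}
applies.

If $1\le k<r$ the hypothesis reads $4k\le(m+k)+1$. So Proposition
\ref{prop:stair} applies to $(m+k)\times(n+k)$ matrices of rank at most
$k$. Now apply Lemma \ref{lem:border} $r-k$ times. The rank is at least
$k$ at every step, so the codimension remains at least $k+1$.
\end{proof}

\begin{remark}
All the measurements used for the upper bounds can be chosen real. The
exceptional and unstable sets of the real problem are contained in the
real points of the complex ones. Hence the upper bounds in Theorems
\ref{theo:stable} and \ref{theo:unique} also hold for
$\M_{p\times q,r}(\R)$. The lower bounds do not carry over in general. Xu
\cite{Xu} found $11$ real measurements that are injective on
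$\M_{4\times4,1}(\R)$, although $K_\Delta=12$.
\end{remark}

\end{document}
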